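# Can Finitely Many Copies of Each Agent Close the Gap Between Open-Loop and Feedback Nash Equilibria in Linear Quadratic Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon linear quadratic (LQ) game with decoupled dynamics, the open-loop Nash equilibrium (OLNE) solves the feedback Riccati equations of an auxiliary game. That game has non-symmetric cost matrices, so its "feedback Nash equilibrium" (FBNE) is only formal. We show that it can nevertheless be played. Consider a $T$-stage game with $m$ inputs whose open-loop Riccati recursion is well defined. We replace each agent by $mT(T-1)+6$ copies, each responding to fixed affine combinations of the other agents' copies, so that the FBNE and OLNE of the enlarged game coincide exactly and reproduce the original OLNE. Quadratic growth in $T$ is necessary. For almost every two-agent game with $q$ inputs and at least $q$ states per agent, coincidence from all initial states requires at least $1+qT(T-1)/2$ copies, and this number suffices under weak coupling. For these games we also determine when the combinations can be chosen to be averages.

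## I. Introduction

The outcome of a dynamic game depends on what its agents observe. In an open-loop Nash equilibrium (OLNE), each agent commits to an input sequence. In a feedback Nash equilibrium (FBNE), agents react to the current state, so each agent also has a reason to steer the reactions of the others. This incentive usually separates the two equilibria [2], [3].

The two equilibria are known to agree for special classes of games [4], [5], including LQ games on directed chains [6]. They also approach each other in large populations, where a single agent has little influence. Fudenberg and Levine [7] gave conditions for this convergence. In the LQ mean field model of [8], the two Riccati equations differ by terms of the order of the inverse population size. Cirant, Jackson and Redaelli [9] proved non-asymptotic bounds for monotone games on networks with weak interactions. These large-population results make the gap small, but they do not make it zero at a finite size.

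Chiu, Li, Bhatt and Mehr [1] found an exact relation of a different kind. For an LQ game $\mathcal G$ with decoupled dynamics, they form an *auxiliary game* $\tilde{\mathcal G}$ by keeping only the $i$-th block row of agent $i$'s state cost matrix. They prove that the OLNE of $\mathcal G$ solves the feedback Riccati equations of $\tilde{\mathcal G}$. As they point out [1, Remark 3], the truncated matrices are not symmetric, and $\tilde{\mathcal G}$ is not a game in the usual sense. Genuine auxiliary games were later used in [10] for the reverse task of approximating an FBNE by open-loop play. This raises the question: *Can the auxiliary game be played? That is, can finitely many copies of the original agents, with their original costs, reproduce the OLNE exactly as an FBNE, and how many copies does it take to close the gap?*

We study *replicas* of $\mathcal G$, in which each copy of an agent responds to affine combinations of the copies of the other agents. The name comes from replica economies [11]. A replica is *aligned* if its FBNE and OLNE gains are equal. Assuming that the open-loop Riccati recursion of $\mathcal G$ is well defined, we prove the following.

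1. Every such game has an aligned replica with $mT(T-1)+6$ copies of each agent, where $m$ is the total number of inputs. The weights, which may be negative, are computed from $\tilde{\mathcal G}$ alone (Thm. 1).
2. For two-agent games satisfying either of two nondegeneracy assumptions, the least number of copies lies between $d+1$ and $2d+4$, where $d$ is the degree of an explicit polynomial. It equals $d+1$ under weak coupling. Nonnegative weights are possible exactly when the polynomial has no root in $(0,1)$ (Thm. 2).
3. These conclusions hold with $d=qT(T-1)/2$ for almost every two-agent game with $q$ inputs and at least $q$ states per agent (Thm. 3).

Our method is to choose the weights so that the reactions a copy provokes cancel before they return to it. No copy needs to have small influence.

Section II recalls the two equilibria and the auxiliary game. Section III constructs aligned replicas, and Section IV bounds their size. Section V works out two examples.

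*Notation:* We write $[n]:=\{1,\dots,n\}$, and $[M]_{ij}$ for the blocks of a matrix $M$, whose spectrum is $\sigma(M)$. The all-ones vector is $\mathbf 1$, the $a$-th unit vector is $\delta_a$, and $J$ is the matrix with ones on the subdiagonal and zeros elsewhere. A polynomial $\mu$ *divides* a rational function $f$ if $f/\mu$ has no pole at any root of $\mu$.

## II. Preliminaries

### A. Linear Quadratic Games

We use the model of [1]. In the $T$-stage game $\mathcal G=(A^i,B^i,Q^i,R^i:i\in[N])$, agent $i$ has state $x^i_t\in\mathbb R^{n_i}$ and input $u^i_t\in\mathbb R^{m_i}$. Its dynamics and cost are

$$x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad \sum_{t\in[T]}\big(u_t^{i\top}R^iu^i_t+x_{t+1}^\top Q^ix_{t+1}\big).\tag{1}$$

Here $x_t=(x^1_t,\dots,x^N_t)\in\mathbb R^n$, and $Q^i\succeq0$ and $R^i\succ0$ are symmetric. Put $m:=\sum_i m_i$.

Let $A,B,R$ be the block diagonal matrices with blocks $A^i,B^i,R^i$, and let $\hat B^i$ be the $i$-th block column of $B$. Let $\Pi_i$ be the orthogonal projector onto agent $i$'s state coordinates, and put $\bar\Pi_i:=I-\Pi_i$.

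### B. Feedback Nash Equilibria

The feedback Riccati equations are $Z^i_{T+1}=Q^i$ and

$$R^iK^i_t=\hat B^{i\top}Z^i_{t+1}(A-BK_t),\tag{2}$$

$$Z^i_t=Q^i+(A-BK_t)^\top Z^i_{t+1}(A-BK_t)+K_t^{i\top}R^iK^i_t,\tag{3}$$

where $K_t$ has block rows $K_t^i$. Equation (2) is a linear system for $K_t$. Its matrix $P_t$ has block rows $[R]_{i,:}+\hat B^{i\top}Z^i_{t+1}B$. If every $P_t$ is invertible, then $u_t=-K_tx_t$ is the unique FBNE [2, Cor. 6.1].

### C. Open-Loop Nash Equilibria and the Auxiliary Game

The auxiliary game $\tilde{\mathcal G}$ has state cost matrices $\tilde Q^i:=\Pi_iQ^i$. Put $\bar Q:=\sum_i\tilde Q^i$. For decoupled dynamics, the open-loop Riccati equations reduce to $M_{T+1}=\bar Q$ and

$$\begin{aligned}\Lambda_t&=I+BR^{-1}B^\top M_{t+1},&\tilde F_t&=\Lambda_t^{-1}A,\\ L_t&=R^{-1}B^\top M_{t+1}\tilde F_t,& M_t&=\bar Q+A^\top M_{t+1}\tilde F_t.\end{aligned}\tag{4}$$

**Assumption 1.** $\Lambda_t$ is invertible for all $t\in[T]$.

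Under Assumption 1, the unique OLNE satisfies $u_t=-L_tx_t$ and $x_{t+1}=\tilde F_tx_t$ (see Lemma 1). We write $\Phi_{s,t}:=\tilde F_{s-1}\cdots\tilde F_t$, with $\Phi_{t,t}:=I$. We never assume that $\mathcal G$ itself has an FBNE.

**Proposition 1** ([1, Lemmas 1–3]). *Under Assumption 1, the matrices $L_t$ and $\tilde Z^i_t:=\Pi_iM_t$ solve (2)–(3) with $Q^i$ replaced by $\tilde Q^i$.*

Indeed, (2) is the definition of $L_t$. For (3), substitute $A=\tilde F_t+BL_t$ in $\Pi_iM_t=\tilde Q^i+A^\top\Pi_iM_{t+1}\tilde F_t$.

**Definition 1 (Alignment).** A game is *aligned* if $\Lambda_t$ and $P_t$ are invertible and $K_t=L_t$ for all $t\in[T]$.

This is the condition of [1, Thm. 1]. It makes the FBNE and OLNE trajectories equal from every initial state.

### D. Best Responses

Fix $\tau\in[T]$, and consider the last $\tau$ stages, started from a state $\xi$ at time $t=T+1-\tau$. Stack agent $i$'s inputs into $\mathbf u^i$, and its states at times $t+1,\dots,T+1$ into
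$$\mathbf x^i=\mathcal A^i\xi^i+\mathcal B^i\mathbf u^i.$$
Put $\mathbf Q^i_{jl}:=I_\tau\otimes[Q^i]_{jl}$ and $\mathbf R^i:=I_\tau\otimes R^i$. By strict convexity, $\mathbf u^i$ is the open-loop best response if and only if

$$\mathbf R^i\mathbf u^i+\mathcal B^{i\top}\sum_j\mathbf Q^i_{ij}\mathbf x^j=0.\tag{5}$$

Let $G^i:=\mathcal B^i(\mathbf R^i+\mathcal B^{i\top}\mathbf Q^i_{ii}\mathcal B^i)^{-1}\mathcal B^{i\top}$. Eliminating the inputs shows that the OLNE trajectories are the solutions of

$$\mathbf x=b_\tau\xi+H_\tau\mathbf x.\tag{6}$$

Here $b_\tau$ is block diagonal with blocks $b^i_\tau:=(I-G^i\mathbf Q^i_{ii})\mathcal A^i$. The *best-response matrix* $H_\tau$ has zero diagonal blocks and $[H_\tau]_{ij}:=-G^i\mathbf Q^i_{ij}$ for $j\ne i$. Both matrices depend only on $\tilde{\mathcal G}$ and $\tau$.

**Lemma 1.** *Assumption 1 holds if and only if $1\notin\sigma(H_\tau)$ for all $\tau\in[T]$. In that case the solution of (6) is $x_s=\Phi_{s,t}\xi$.*

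*Proof.* Put $\zeta_s:=\sum_{r=s}^{T+1}(A^\top)^{r-s}\bar Qx_r$. Then (5) reads $Ru_s=-B^\top\zeta_{s+1}$. So (6) is equivalent to $x_t=\xi$ and
$$x_{s+1}=Ax_s-BR^{-1}B^\top\zeta_{s+1},\qquad t\le s\le T.$$
Suppose $\Lambda_s$ is invertible for $s>t$. By backward induction, the equations with $s>t$ are equivalent to $x_{s+1}=\tilde F_sx_s$, and they imply $\zeta_s=M_sx_s$ for $s>t$. The remaining equation is $\Lambda_tx_{t+1}=A\xi$. Hence $I-H_\tau$ is invertible if and only if $\Lambda_t$ is. Induction on $\tau$ proves both claims. ∎

## III. Aligning the FBNE and OLNE by Replication

### A. Replicas

**Definition 2 (Replica).** Choose positive integers $k_1,\dots,k_N$ and, for $i\ne j$, matrices $W^{ij}\in\mathbb R^{k_i\times k_j}$ with $W^{ij}\mathbf 1=\mathbf 1$. The resulting *replica* of $\mathcal G$ has agents $(i,a)$, where $i\in[N]$ and $a\in[k_i]$. Copy $(i,a)$ has the dynamics and cost (1) of agent $i$, with the system state replaced by its *view* $y^{ia}\in\mathbb R^n$:

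$$[y^{ia}]_i:=x^{ia},\qquad [y^{ia}]_j:=\sum_{a'\in[k_j]}W^{ij}_{aa'}x^{ja'}\quad(j\ne i).$$

The *size* of the replica is $\max_ik_i$. The replica is *averaging* if all its weights are nonnegative.

Let $S_{ia}$ map the state of the replica to $y^{ia}$. The state cost matrix of copy $(i,a)$ is $S_{ia}^\top Q^iS_{ia}$, which is symmetric and positive semidefinite. A replica is therefore an LQ game of the form (1). Views enter only the costs: under feedback, every copy observes the full state. The replica of size one is $\mathcal G$, and uniform weights give the usual mean field interaction.

**Lemma 2.** *Let $\mathcal G$ satisfy Assumption 1. In an aligned replica, start every copy of agent $i$ at $x^i_1$. Then, in the FBNE of the replica, every copy of agent $i$ applies agent $i$'s OLNE inputs from $\mathcal G$.*

*Proof.* If all copies apply these inputs, every view equals the OLNE state of $\mathcal G$, because $W^{ij}\mathbf 1=\mathbf 1$. Thus every copy satisfies (5). By Lemma 1 this is the unique OLNE of the replica, and by alignment it is also the FBNE outcome. ∎

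In this sense an aligned replica plays the formal FBNE of $\tilde{\mathcal G}$.

### B. A Criterion for Alignment

The next lemma expresses the classical cross term of Starr and Ho [3] through the discarded rows $Q^i-\tilde Q^i=\bar\Pi_iQ^i$. Define
$$\Delta^i_t:=\sum_{s=t}^{T+1}\Phi_{s,t}^\top\bar\Pi_iQ^i\Phi_{s,t},$$
and consider the conditions

$$\hat B^{i\top}\Delta^i_t=0\qquad(i\in[N],\ 2\le t\le T+1),\tag{7}$$

$$Q^i\bar\Pi_i\Phi_{s,t}\hat B^i=0\qquad(i\in[N],\ 2\le t<s\le T+1).\tag{8}$$

Since $\bar\Pi_i\hat B^i=0$, (8) implies (7).

**Lemma 3.** *Consider an LQ game satisfying Assumption 1.*

*(a) If (7) holds, the game is aligned.*

*(b) If the game is aligned and $A$ is invertible, (7) holds.*

*(c) If the game is aligned, $A$ is invertible and $B$ has full row rank, (8) holds.*

*Proof.* By Prop. 1, the matrices $V^i_t:=\tilde Z^i_t+\Delta^i_t$ satisfy $V^i_{T+1}=Q^i$ and

$$V^i_t=Q^i+\tilde F_t^\top V^i_{t+1}\tilde F_t+L_t^{i\top}R^iL^i_t.\tag{9}$$

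Suppose $K_s=L_s$ for $s>t$. Then $Z^i_{t+1}=V^i_{t+1}$. By Prop. 1 again, $L_t$ solves (2) if and only if $\hat B^{i\top}\Delta^i_{t+1}\tilde F_t=0$ for all $i$. This proves (b), since $\tilde F_t$ is invertible when $A$ is.

Under (7) we also have $P_t=R+B^\top M_{t+1}B$, so $\det P_t=\det R\,\det\Lambda_t\ne0$. Backward induction gives (a).

For (c), condition (7) now says that $\Pi_i\Delta^i_t=0$ for $t\ge2$. Hence $\Delta^i_t=\bar\Pi_iV^i_t$. Multiply the identity $\Delta^i_t=\bar\Pi_iQ^i+\tilde F_t^\top\Delta^i_{t+1}\tilde F_t$ on the left by $\Pi_i$, cancel the last factor $\tilde F_t$, and transpose. This gives
$$V^i_{t+1}\bar\Pi_i\tilde F_t\Pi_i=0,\qquad 2\le t\le T.$$

Let $v$ be a column of $\bar\Pi_i\tilde F_t\Pi_i$. By (9), agent $i$ has zero cost along the trajectory $\Phi_{s,t+1}v$. It therefore uses no input, and it stays at the origin because $\Pi_iv=0$. Consequently $Q^i\bar\Pi_i\Phi_{s,t+1}v=Q^i\Phi_{s,t+1}v=0$. It follows that
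$$Q^i\bar\Pi_i\Phi_{s,t}\Pi_i=(Q^i\bar\Pi_i\Phi_{s,t+1}\Pi_i)\tilde F_t\Pi_i.$$
Induction on $s-t$, starting from $\bar\Pi_i\Pi_i=0$, gives (8). ∎

To apply the lemma to a replica, start its OLNE at a time $t\in\{2,\dots,T\}$, with copy $(i,a)$ at a point $B^iv$ and all other copies at the origin. We call the sequence $(\bar\Pi_iy^{ia}_s)_{s>t}$ an *echo* of that copy. It is the part of the others' reaction that enters the copy's own cost.

Since $S_{ia}\bar\Pi_{ia}=\bar\Pi_iS_{ia}$ and $Q^i\succeq0$, the replica satisfies (8) if and only if each $Q^i$ annihilates all echoes of the copies of agent $i$. Echoes involve only the horizons $\tau\le T-1$.

### C. Weights That Cancel Echoes

A *weight matrix* is a real square matrix $W$ with $W\mathbf 1=\mathbf 1$. Define
$$p_W(w):=\det(I-wW),\qquad e^W_a(w):=[W(I-wW)^{-1}]_{aa}.$$
Then

$$p_W(0)=1,\qquad p_W(1)=0,\qquad \sum_ae^W_a=-p_W'/p_W.\tag{10}$$

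Let $E\subset\mathbb C\setminus\{1\}$ be finite. Let $\mu$ be a real monic polynomial of degree $d$ with all its roots in $E$. We call $W$ *silent* for $(\mu,E)$ if $p_W$ has no root in $E$ and $\mu$ divides every $e^W_a$.

**Proposition 2.**

*(a) There is a silent weight matrix of size $2d+4$.*

*(b) If $E\subset\{|w|\le1/4\}$, there is one of size $d+1$.*

*(c) If $\mu$ has no root in $(0,1)$, there is one with nonnegative entries.*

*(d) If $W$ is a weight matrix and $\mu$ divides $p_W'$, then $\deg p_W\ge d+1$. If $W$ is also nonnegative, then $\mu$ has no root in $(0,1)$.*

*Proof.* We use two constructions.

*Substitution.* Let $g(w)=\sum_{\ell=1}^rg_\ell w^\ell$ be a real polynomial with $g(1)=1$, and put $\gamma:=(g_1,\dots,g_r)^\top$. For a weight matrix $W_0$, define
$$W_0[g]:=I\otimes J+W_0\otimes\delta_1\gamma^\top.$$
Then $W:=W_0[g]$ is a weight matrix, and it is nonnegative if $W_0$ and $\gamma$ are.

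The vector $\mathbf w:=(I-wJ)^{-1}\delta_1=(1,w,\dots,w^{r-1})^\top$ satisfies $w\gamma^\top\mathbf w=g(w)$. Factoring out $I\otimes(I-wJ)$ from $I-wW$ gives $p_W=p_{W_0}\circ g$ and
$$(I-wW)^{-1}=I\otimes(I-wJ)^{-1}+wW_0(I-g(w)W_0)^{-1}\otimes\mathbf w\gamma^\top(I-wJ)^{-1}.$$
Reading off the diagonal, we obtain
$$e^W_{(a,\ell)}(w)=e^{W_0}_a(g(w))\sum_{j\ge\ell}g_jw^{j-1}.$$

Now apply the construction twice, to form $W=(C[w^\kappa])[g]$ from a weight matrix $C$ and an integer $\kappa\ge2$. For each index $a'$ of $W$ there is an index $a$ of $C$ such that

$$p_W=p_C(g^\kappa),\qquad e^W_{a'}=g^{\kappa-1}\,e^C_a(g^\kappa)\times(\text{a polynomial}).\tag{11}$$

*Circulants.* Let $p$ be a real polynomial of degree $k$ with $p(0)=1$ and $p(1)=0$. Suppose it has at most two real roots, counted with multiplicity. Then we can write $p=\prod_{j\in\mathbb Z_k}(1-\lambda_jw)$ with $\lambda_0=1$ and $\lambda_{-j}=\bar\lambda_j$. The circulant

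$$C_{aa'}:=\frac1k\sum_{j\in\mathbb Z_k}\lambda_j\exp\big(2\pi\mathrm i\,j(a-a')/k\big)\tag{12}$$

is a real weight matrix with $p_C=p$. Its resolvent has constant diagonal, so (10) gives $e^C_a=-p'/(kp)$. This link between circulants and critical points is that of Kushel and Tyaglov [12].

*(a)* In (11), take $C=(1)$, $\kappa=2$, $r=d+2$ and
$$g(w)=w\,(1+\varepsilon(w-1))\,\mu(w)/\mu(1).$$
Then $W$ has size $2d+4$, $p_W=1-g^2$, and each $e^W_{a'}$ is a polynomial multiple of $g/(1-g^2)$. For $\nu\in E$, the value $g(\nu)$ is either zero or a nonconstant affine function of $\varepsilon$. So $W$ is silent for all but finitely many real $\varepsilon$.

*(b)* For real $s\ge1/4$ we have $\mu(s)\ge(s-1/4)^d$. On the disc $|w|\le1/4$ we have $|\mu|\le2^{-d}$. Hence, for $w$ in this disc,
$$\Big|\int_w^1\mu\Big|\ge\frac{(3/4)^{d+1}}{d+1}-2^{-(d+1)}>0,$$
because $(3/2)^{d+1}>d+1$.

Thus $p(w):=\int_w^1\mu\big/\int_0^1\mu$ has no root in the disc. On each of the two remaining real half-lines $p'$ does not vanish, so each contains at most one root, and that root is simple. The circulant (12) of $p$ is silent and has size $d+1$.

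*(c)* We first use an observation going back to Poincaré [13]. If $\nu\notin(0,\infty)$, then $\operatorname{Re}\nu^\ell\le0$ for some $\ell\ge1$. The polynomial $(w^\ell-\nu^\ell)(w^\ell-\bar\nu^\ell)$ then has nonnegative coefficients. Multiplying such factors with $w$ and normalizing, we get a polynomial $g$ with nonnegative coefficients, $g(0)=0$ and $g(1)=1$, that vanishes to order at least $d+1$ on $E\setminus(0,\infty)$. It is strictly increasing on $(0,\infty)$.

To handle the points of $E$ in $(1,\infty)$, put
$$\rho_\kappa(w):=\prod_{\nu\in E\cap(1,\infty)}\Big(1-\frac{w}{g(\nu)^\kappa}\Big)^{2d},\qquad p_\kappa(w):=\int_w^1\rho_\kappa\Big/\int_0^1\rho_\kappa.$$
The polynomial $p_\kappa$ is strictly decreasing on $\mathbb R$, and its only real root is the simple root $1$. Its degree $k$ does not depend on $\kappa$.

As $\kappa\to\infty$, the coefficients of $p_\kappa$ tend to those of $1-w$. Hence every $\lambda_j$ with $j\ne0$ tends to zero, and the circulant $C$ of $p_\kappa$ tends to $\mathbf 1\mathbf 1^\top/k$. Fix $\kappa\ge2$ for which $C$ is positive. Then $W=(C[w^\kappa])[g]$ is nonnegative.

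For each $\nu\in E$, the number $g(\nu)^\kappa$ is real and different from $1$, so $p_W(\nu)\ne0$. By (11), each $e^W_{a'}$ is a polynomial multiple of $g\,\rho_\kappa(g^\kappa)/p_W$. This function vanishes to order at least $d$ on $E\setminus(0,1)$. So $W$ is silent.

*(d)* By (10), $p_W$ is not constant, so $\deg p_W'\ge d$. If $W$ is nonnegative, it is stochastic, and for $0<w<1$,
$$-p_W'(w)/p_W(w)=\sum_{\ell\ge1}w^{\ell-1}\operatorname{tr}W^\ell.$$
The traces are nonnegative. They are not all zero, because $W$ is not nilpotent. Hence $p'_W$ has no root in $(0,1)$. ∎

### D. Existence of Aligned Replicas

**Theorem 1.** *Every LQ game $\mathcal G$ satisfying Assumption 1 has an aligned replica with $mT(T-1)+6$ copies of each agent, whose weights depend only on $\tilde{\mathcal G}$ and $T$. If no $H_\tau$ with $\tau<T$ has an eigenvalue in $(0,1)$, then $\mathcal G$ also has an aligned averaging replica, possibly of larger size.*

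*Proof.* Write $H_\tau=\mathcal B\hat H$, where $\mathcal B:=\operatorname{diag}\{\mathcal B^1,\dots,\mathcal B^N\}$. Let $\psi_\tau$ be the characteristic polynomial of the $m\tau\times m\tau$ matrix $\hat H\mathcal B$. Its nonzero roots are eigenvalues of $H_\tau$, and
$$H_\tau\psi_\tau(H_\tau)=\mathcal B\psi_\tau(\hat H\mathcal B)\hat H=0.$$
Set
$$\mu(w):=w\prod_{\tau<T}\psi_\tau(w),\qquad E:=\{0\}\cup\bigcup_{\tau\le T}\sigma(H_\tau).$$
Then $d=1+mT(T-1)/2$, and $1\notin E$ by Lemma 1. Take a silent matrix $W$ from Prop. 2(a), or from Prop. 2(c) for the second claim. Put $W^{ij}:=W$ for all $i\ne j$.

In the replica, the matrices of (6) are $I\otimes b_\tau$ and $W\otimes H_\tau$. The determinant of $I-W\otimes H_\tau$ is the product of $p_W(\nu)$ over the eigenvalues $\nu$ of $H_\tau$, so it is nonzero. By Lemma 1, the replica satisfies Assumption 1.

An echo of copy $(i,a)$ consists of the blocks $j\ne i$ of
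$$(\delta_a^\top W\otimes I)(I-W\otimes H_\tau)^{-1}(\delta_a\otimes b_\tau\hat B^iv)=e^W_a(H_\tau)\,b_\tau\hat B^iv.$$
For $\tau<T$ we have $\mu(H_\tau)=0$, and hence $e^W_a(H_\tau)=0$. All echoes vanish, and Lemma 3(a) shows that the replica is aligned. ∎

**Remark 1.** The replica from Prop. 2(a) consists of two chains. In each chain, level $\ell\ge2$ responds to level $\ell-1$, and level $1$ responds to the combination of the other chain's levels with coefficients $g_\ell$. That combination depends on the signal entering its chain only through $g(H_\tau)$, which is zero for $\tau<T$. This is the cancellation behind minimal polynomial extrapolation [14].

## IV. Bounding the Number of Copies

Let $k^\star$ denote the least size of an aligned replica of $\mathcal G$. Throughout this section, $N=2$ and Assumption 1 holds. Write
$$X:=[H_\tau]_{12},\qquad Y:=[H_\tau]_{21},\qquad c^i:=b^i_\tau B^i,$$
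suppressing $\tau$. For a polynomial $f$, consider the conditions

$$Yf(XY)c^1=0\quad\text{for all }\tau\in[T-1],\tag{13}$$

$$Xf(YX)c^2=0\quad\text{for all }\tau\in[T-1].\tag{14}$$

Since $Yf(XY)=f(YX)Y$, and likewise with $X$ and $Y$ exchanged, each condition defines an ideal of polynomials.

**Definition 3 (Echo polynomial).** The *echo polynomial* $\mu$ of $\mathcal G$ is the real monic polynomial of least degree satisfying (13) and (14). Its degree is denoted by $d$.

By the Cayley–Hamilton theorem, $\mu$ exists and its roots lie in $E:=\bigcup_{\tau\le T}\sigma(H_\tau^2)$. Moreover $1\notin E$, since $\det(I-XY)=\det(I-YX)=\det(I-H_\tau)$.

Consider any replica, and put $W:=W^{12}W^{21}$. Eliminating the copies of agent 2 from (6) leaves a system with matrix $I-W\otimes XY$. So the replica satisfies Assumption 1 exactly when $p_W$ has no root in $E$.

In that case, start the copies of agent 2 at the origin and each copy $(1,a')$ at $z_{a'}B^1v$. In the OLNE, the second block of the view of copy $(1,a)$ follows the trajectory

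$$Ye_{a,z}(XY)c^1v,\qquad e_{a,z}(w):=\delta_a^\top W(I-wW)^{-1}z.\tag{15}$$

Taking $z=\delta_a$ shows that the echoes of this copy are $Ye^W_a(XY)c^1v$. The symmetric formula holds for agent 2 with the matrix $W^{21}W^{12}$, which has the same polynomial $p_W$.

Our lower bound holds under either of the next two assumptions. The first concerns fully actuated agents. The second allows underactuated agents and will be shown to be generic.

**Assumption 2.** $A$ is invertible, $B$ has full row rank, $[Q^1]_{22}\succ0$ and $[Q^2]_{11}\succ0$.

**Assumption 3.** $A$ is invertible, $[Q^1]_{22}\succ0$, $m_1=m_2=q$, and:

(i) no nonzero polynomial of degree less than $q\binom T2$ satisfies (13);

(ii) for $\tau\le\min\{2,T-1\}$, the matrix $\mathcal B^{2\top}[\,\mathbf Q^1_{21}\ \ \mathbf Q^1_{22}\,](I-H_\tau)^{-1}b_\tau$ has full row rank.

**Lemma 4.** *Under Assumption 2 or 3, $\mu$ divides $p_W'$ for every aligned replica. Under Assumption 3, $d=q\binom T2$.*

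*Proof.* Under Assumption 2, Lemma 3(c) applies to the replica. Since $[Q^1]_{22}$ and $[Q^2]_{11}$ are positive definite, all echoes vanish. Sum the equations $Ye^W_a(XY)c^1=0$ over $a$, use (10), and multiply on the left by $p_W(YX)$. This shows that $p_W'$ satisfies (13). By symmetry it satisfies (14), so $\mu$ divides $p_W'$.

Now let Assumption 3 hold.

*Step 1: the degree.* Write $X=\mathcal B^1\hat X$ and $Y=\mathcal B^2\hat Y$. The $q\tau\times q\tau$ matrices $\hat X\mathcal B^2\hat Y\mathcal B^1$ and $\hat Y\mathcal B^1\hat X\mathcal B^2$ have the same characteristic polynomial $\chi_\tau$. At horizon $\tau$ we have $Y\chi_\tau(XY)=0$ and $X\chi_\tau(YX)=0$.

Thus $\prod_{\tau<T}\chi_\tau$, of degree $q\binom T2$, satisfies (13) and (14). By (i), it equals $\mu$ and generates the ideal defined by (13) alone. By the summation above, it remains to show that the echoes of each copy $(1,a)$ vanish.

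*Step 2: orthogonality.* Let $\eta=Ye^W_a(XY)c^1v$ be an echo at a horizon $\tau<T$. By Lemma 3(b), the replica satisfies (7). This says that

$$\eta^\top(\mathbf Q^1_{21}\mathbf x+\mathbf Q^1_{22}\mathbf y)=0\tag{16}$$

whenever $(\mathbf x,\mathbf y)$ is the view of copy $(1,a)$ along an OLNE of the last $\tau$ stages, from any initial state.

Equal initial states for the copies of each agent produce every view $(I-H_\tau)^{-1}b_\tau\xi$, as in Lemma 2. Since $\eta$ lies in the range of $\mathcal B^2$, condition (ii) gives $\eta=0$ for $\tau\le2$.

*Step 3: views that the other copies can produce.* Let $\psi$ be the monic polynomial of least degree with $\delta_a^\top\psi(W)=0$, and let $D$ be its degree. Then $\bar p(w):=w^D\psi(1/w)$ divides $p_W$, and
$$\delta_a^\top(I-wW)^{-1}z=h_z(w)/\bar p(w)$$
for a polynomial $h_z$ with $\deg h_z<D$ and $h_z(0)=z_a$.

The rows $\delta_a^\top W^\ell$, $\ell\ge0$, span a space of dimension $D$. So the map $z\mapsto h_z$ has rank $D$, and it is onto the polynomials of degree less than $D$. Since $e_{a,z}=(h_z/\bar p-z_a)/w$, we obtain two facts:

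- $e^W_a=f/\bar p$ for a polynomial $f$ with $\deg f\le D-1$.
- If $\deg h<\deg f$, then $h/\bar p=e_{a,z}$ for some $z$ with $z_a=0$. Indeed, choose $h_z=wh$.

*Step 4: induction on the horizon.* We may assume $f\ne0$. Let $3\le\tau<T$, and suppose that the echoes of the copy vanish at all smaller horizons. Then $f\prod_{s=\tau}^{T-1}\chi_s$ satisfies (13). By (i),
$$\deg f\ge q\binom\tau2\ge q\tau.$$

Let $h$ be the remainder of $f$ modulo $\chi_\tau$, so that $\deg h<\deg f$. By Step 3 and (15), there is an OLNE in which copy $(1,a)$ starts at the origin and has $\mathbf y=\eta$.

Let $\mathbf u$ be its input in this OLNE, so that $\mathbf x=\mathcal B^1\mathbf u$. Multiply (5) by $\mathbf u^\top$ and add (16):
$$\mathbf u^\top\mathbf R^1\mathbf u+\begin{bmatrix}\mathbf x\\ \eta\end{bmatrix}^{\!\top}\begin{bmatrix}\mathbf Q^1_{11}&\mathbf Q^1_{12}\\ \mathbf Q^1_{21}&\mathbf Q^1_{22}\end{bmatrix}\begin{bmatrix}\mathbf x\\ \eta\end{bmatrix}=0.$$
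Both terms are nonnegative, so $\mathbf u=0$ and $\mathbf x=0$. Then $[Q^1]_{22}\succ0$ gives $\eta=0$. ∎

**Theorem 2.** *Let $\mathcal G$ be a two-agent game satisfying Assumption 1 and either Assumption 2 or Assumption 3.*

*(a) Every aligned replica has $k_1,k_2\ge d+1$, and $d+1\le k^\star\le2d+4$.*

*(b) If $H_\tau$ has spectral radius at most $1/2$ for all $\tau\in[T]$, then $k^\star=d+1$.*

*(c) An aligned averaging replica exists if and only if $\mu$ has no root in $(0,1)$.*

*Proof.* For any replica, $W=W^{12}W^{21}$ is a weight matrix with $\deg p_W\le\operatorname{rank}W\le\min\{k_1,k_2\}$. It is nonnegative if the replica is averaging. Lemma 4 and Prop. 2(d) therefore give the lower bound and the necessity in (c).

Conversely, let $W$ be silent for $(\mu,E)$, and take $W^{12}=W$ and $W^{21}=I$. This replica satisfies Assumption 1, and
$$Ye^W_a(XY)c^1=(e^W_a/\mu)(YX)\,Y\mu(XY)c^1=0\qquad(\tau<T).$$
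The same holds for agent 2. The replica is aligned by Lemma 3(a). Prop. 2(a)–(c) supply the required matrices $W$. ∎

To show that Assumption 3 is generic, we use a family of scalar games.

**Example 1.** Let $A^i=\theta\in(0,1]$ and $B^i=R^i=1$. Let the state costs be $(x^1-\alpha x^2)^2$ and $(x^2-\beta x^1)^2$, with $\alpha\beta\le1$. Then $\mathcal B^i=(I-\theta J)^{-1}$. With $\mathcal L_\tau:=(I-\theta J)^\top(I-\theta J)$ and $G:=(I+\mathcal L_\tau)^{-1}$, we find
$$X=\alpha G,\qquad Y=\beta G,\qquad b^i_\tau=c^i=\theta G\delta_1.$$
Assumption 1 holds because $0\prec G\prec I$.

The matrix $\mathcal L_\tau$ is symmetric and tridiagonal with nonzero subdiagonal. So its eigenvalues are simple, and no eigenvector is orthogonal to $\delta_1$. For $\alpha\beta\ne0$, each of (13) and (14) therefore says that $f$ vanishes on the set

$$\big\{\alpha\beta/(1+\lambda)^2:\ \lambda\in\sigma(\mathcal L_\tau),\ \tau<T\big\}.\tag{17}$$

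Expanding the tridiagonal determinant gives

$$\det\big(\mathcal L_\tau-(1+\theta^2-2\theta z)I\big)=\theta^\tau\big(U_\tau(z)-\theta U_{\tau-1}(z)\big),\tag{18}$$

where $U_\tau$ is the Chebyshev polynomial of the second kind.

**Theorem 3.** *Fix $T$, $m_1=m_2=q$ and $n_1,n_2\ge q$. Lebesgue-almost every two-agent game of these dimensions satisfies Assumptions 1 and 3. For every such game, Thm. 2 holds with $d=qT(T-1)/2$. In particular,*
$$k^\star\ge1+qT(T-1)/2,$$
*with equality if $H_\tau$ has spectral radius at most $1/2$ for all $\tau\in[T]$.*

*Proof.* Almost every game has $A$ invertible and $[Q^1]_{22}\succ0$. Assumption 1 and conditions (i) and (ii) each require finitely many matrices to have full rank. The entries of these matrices are rational in the data. So it suffices to find, for each condition, one game that satisfies it.

We let the two agents play $q$ games from Example 1 side by side. We add uncontrolled, cost-free coordinates to reach the dimensions $n_1$ and $n_2$. These games satisfy Assumption 1.

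For (i), take $\theta$ transcendental. Suppose the right side of (18) has a common root $z$ for two horizons $\tau<\tau'$. Then
$$U_{\tau'-\tau-1}(z)=U_\tau(z)U_{\tau'-1}(z)-U_{\tau'}(z)U_{\tau-1}(z)=0,$$
so $z$ is algebraic. Consecutive Chebyshev polynomials have no common root. Hence $\theta=U_\tau(z)/U_{\tau-1}(z)$ is algebraic, a contradiction. Thus (17) has $\binom T2$ elements. Choosing $q$ values of $\alpha\beta\in(0,1)$ for which these sets are disjoint gives (i).

For (ii), take $\alpha=1$ and $\beta=0$. In each scalar game, the OLNE from $\xi$ satisfies
$$\mathbf Q^1_{21}\mathbf x^1+\mathbf Q^1_{22}\mathbf x^2=\theta G\delta_1(\xi^2-\xi^1)-\theta G^2\delta_1\,\xi^2.$$
For $\tau\le2$ these vectors span $\mathbb R^\tau$, and $\mathcal B^2$ is invertible. This gives (ii).

The remaining claims follow from Lemma 4 and Thm. 2. ∎

Here $m=2q$, so the size in Thm. 1 is optimal in the worst case up to a factor that tends to $4$ as $T$ grows.

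## V. Case Studies

We take $\theta=1$ in Example 1, so that both agents are single integrators. Assumption 2 holds whenever $\alpha\beta\ne0$. All values below are exact.

**Example 2 (Two copies suffice).** Let $T=2$, $\alpha=1$ and $\beta=-1$. The game is not aligned, since (2)–(4) give
$$L_1=\frac1{41}\begin{bmatrix}28&-6\\6&28\end{bmatrix},\qquad K_1=\frac1{1117}\begin{bmatrix}777&-155\\155&777\end{bmatrix}.$$
Here $\mu(w)=w+1/4$ and $E\subset(-1,0)$. The choice
$$W^{21}=I,\qquad W^{12}=\frac16\begin{bmatrix}1&5\\5&1\end{bmatrix}$$
gives
$$p_W(w)=(1-w)\Big(1+\frac{2w}3\Big),\qquad e^W_a(w)=\frac{1+4w}{2(1-w)(3+2w)}.$$
So $W$ is silent, and this four-agent averaging replica is aligned.

**Example 3 (An exact count).** For $\theta=1$, the roots of (18) are
$$z=\cos\frac{(2j-1)\pi}{2\tau+1},\qquad j\in[\tau].$$
By (17), $d$ counts the fractions in $(0,1)$ with odd numerator and odd denominator at most $2T-1$. In lowest terms, $\varphi(2\tau+1)/2$ of them have denominator $2\tau+1$, where $\varphi$ is Euler's totient function. For $0<|\alpha\beta|\le1/4$, Thm. 2(b) gives
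$$k^\star=1+\frac12\sum_{\tau=1}^{T-1}\varphi(2\tau+1).$$

| $T$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $k^\star$ | 1 | 2 | 4 | 7 | 10 | 15 | 21 | 25 | 33 | 42 |

The same expression is a lower bound for every nonzero $\alpha\beta\le1$. Hence no single replica of such a game is aligned at all horizons.

For $T\ge2$, Thm. 2(c) shows that an aligned averaging replica exists when $\alpha\beta<0$, and that none exists when $0<\alpha\beta\le1$. In particular, when each agent tracks the other ($\alpha=\beta=1$), the gap can be closed, but only with some negative weights.

## VI. Conclusion

Whenever the open-loop Riccati recursion is well defined, the formal FBNE of the auxiliary game of [1] is played as a true FBNE by finitely many copies of the original agents. A number of copies quadratic in the horizon closes the gap exactly. For generic two-agent games with $q$ inputs and at least $q$ states per agent, this order is necessary, and we found the exact minimum under weak coupling.

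Our lower bounds concern two agents and alignment from every initial state of the replica. We have not determined the minimum for three or more agents. Nor have we determined whether fewer copies suffice when the equilibria need only agree from the copied initial states of Lemma 2.
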